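# A Short Proof of the Regret Bound for CVaR Based Risk Sensitive Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk sensitive offline policy learning maximizes a weighted sum of the average policy effect and the conditional value at risk (CVaR) of the covariate-conditional effect. Anonymous (n.d.) bounds the regret of a doubly robust learner by an explicit quantity of order $\kappa(\Pi)n^{-1/2}$ for all large $n$, where $\kappa(\Pi)$ is the Hamming entropy integral of the policy class. We give a short proof of a stronger conclusion: the regret is $o_p(n^{-1/2})$. The original inequality follows with its exact constants. The proof consists of one algebraic identity, one maximal inequality, and a finite partition of the policy class. It uses only conditions on which the original proof also relies. One of them, nondegeneracy of the quantile, is not captured by the printed assumptions, and we show by example that it cannot be omitted.

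## 1 Introduction

A treatment rule can do well on average and still serve part of the population badly. To guard against this, Anonymous (n.d.), henceforth the *source paper*, scores a policy by combining its mean reward with the lower-tail average of its conditional mean reward. Its main result, Theorem 4.3, says that this criterion can be learned from observational data at the same rate as the mean.

The original proof is long. It derives a convergence rate for the estimated quantile and perturbs three nuisance parameters one at a time, in three different senses. It then carries numerical constants through chaining and concentration arguments. For the mean part of the criterion, it imports the regret theorem of Zhou et al. (2023).

Most of this can be avoided. The theorem concerns a fixed environment and all sufficiently large samples. In that regime the learned policy can be compared with almost optimal policies *close to itself*. Their sampling errors nearly cancel, so no constant has to be computed.

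### 1.1 Our Contributions

**Policy CVaR Inference.** A three-term identity controls both the size and the bias of the error in the estimated score. It yields a linear expansion of the CVaR estimator, uniformly over policies (Theorem 3.6). No rate for the quantile and no Taylor expansion is needed.

**Regret Analysis.** A partition argument turns this expansion into $o_p(n^{-1/2})$ regret, treating the mean and the CVaR together (Theorem 4.1). Beyond elementary probability, we import only symmetrization and the bound on the expected maximum of finitely many Rademacher sums.

**Assumptions.** Read literally, the source theorem is false (Appendix D). We state the conditions that its proof uses implicitly and locate each of them in that proof (Remark 3.3).

### 1.2 Related Works

**Risk and CVaR.** The variational form of CVaR is due to Rockafellar & Uryasev (2000). Kallus (2023) introduced the debiased score used here and proved that its bias is of second order for a single treatment contrast. That paper also identifies a non-unique quantile as the problematic case. Theorem 3.6 is a version of its expansion that holds uniformly over policies.

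**Regret under a fixed distribution.** The principle behind our last step belongs to Luedtke & Chambaz (2017, Theorems 1 and 4; 2020). They show that a uniform linear expansion over a Donsker class gives $o_p(n^{-1/2})$ regret. Hanneke & Xu (2025) use total boundedness to a similar end in classification. Luedtke and Chambaz assume the expansion and work in the closure of the policy class. We prove the expansion for CVaR and replace the closure by a finite partition, which spares us from checking continuity of the value or the score in the policy.

**Offline policy learning.** Zhou et al. (2023) treat the mean criterion. Fan et al. (2025) study the CVaR of the realized outcome, and Ai et al. (2026) study more general nonlinear criteria. Burgh & Melo (2026) consider risk measures of conditional mean welfare, using a plug-in rule whose bound contains the first-stage error additively. Our use of cross-fitting is standard (Chernozhukov et al., 2018). Our maximal inequality follows the chaining method of Dudley (1967) and the usual proof of the uniform entropy central limit theorem (van der Vaart & Wellner, 1996, Section 2.5).

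## 2 Preliminaries

We observe $n$ independent copies of $Z=(X,A,Y)$. The action $A$ lies in a finite set and has propensity score $\pi_0(a\mid X)$. The potential rewards are $Y(a)$. We write $Pf=\mathbb E f(Z)$ and $P_nf$ for the sample mean. Further conventions are in Appendix A.

**Assumption 2.1** (Regularity). *We have $Y=Y(A)$, and the potential rewards are independent of $A$ given $X$. Moreover, $\pi_0(a\mid x)\ge\varepsilon>0$ and $0\le Y(a)\le\bar y$.*

### 2.1 Policy Conditional Value at Risk

A policy $\pi\in\Pi$ maps covariates to actions. Put $\mu_a(x)=\mathbb E[Y(a)\mid X=x]\in[0,\bar y]$ and $\mu_\pi(x)=\mu_{\pi(x)}(x)$. Let $F_\pi$ be the distribution function of $\mu_\pi(X)$. For a level $\alpha\in(0,1]$, let $\beta_\pi=\inf\{b:F_\pi(b)\ge\alpha\}$. The average policy effect and the policy CVaR are

$$
\mathcal Q(\pi)=P\mu_\pi,\qquad
\mathcal V_\alpha(\pi)=\sup_b\Big\{b+\frac1\alpha P\min(\mu_\pi-b,0)\Big\}.
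$$

The supremum is attained at $\beta_\pi$. Define the scores

$$
\psi_\pi=\mu_\pi(X)+\frac{\mathbb 1\{A=\pi(X)\}}{\pi_0(A\mid X)}\big(Y-\mu_\pi(X)\big),\qquad
\phi_{\pi,b}=b+\frac1\alpha\mathbb 1\{\mu_\pi(X)\le b\}(\psi_\pi-b),
$$

and set $\phi_\pi=\phi_{\pi,\beta_\pi}$. Since $\mathbb E[\psi_\pi\mid X]=\mu_\pi(X)$, we have $P\psi_\pi=\mathcal Q(\pi)$ and $P\phi_\pi=\mathcal V_\alpha(\pi)$.

### 2.2 Policy Class Complexity

**Definition 2.2** (Hamming entropy integral). *On a finite list of covariates, the Hamming distance between two policies is the fraction of entries at which they disagree. Let $N_H(t)$ be the supremum, over all lists, of the $t$-covering number of $\Pi$. Set $\kappa(\Pi)=\int_0^1\sqrt{\log N_H(u^2)}\,du$.*

We assume $\kappa(\Pi)<\infty$ throughout, since otherwise the regret bound is vacuous.

## 3 Policy CVaR Inference

We use the estimators of the source paper. Split the sample into a fixed number $K\ge2$ of equal folds. For each fold, call the remaining observations its *training sample*, and fit $\hat\pi_0$ and the $\hat\mu_a$ on them. Put $\hat\mu_\pi(x)=\hat\mu_{\pi(x)}(x)$, and let $\hat\beta_\pi$ be the empirical $\alpha$-quantile of $\hat\mu_\pi(X)$ on the training sample.

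Substituting the fitted functions into the scores gives $\hat\psi_\pi$, $\hat\phi_{\pi,b}$ and $\hat\phi_\pi=\hat\phi_{\pi,\hat\beta_\pi}$. Averaging $\hat\psi_\pi$ and $\hat\phi_\pi$ within the fold, and then across folds, gives $\hat{\mathcal Q}(\pi)$ and $\hat{\mathcal V}_\alpha(\pi)$.

### 3.1 Uniformly Linear Policy CVaR Estimator

For a given fold, write

$$
\eta=\sum_a\|\hat\pi_0(a\mid\cdot)-\pi_0(a\mid\cdot)\|_{L_2(P)},\quad
\delta_2=\sup_\pi\|\hat\mu_\pi-\mu_\pi\|_{L_2(P)},\quad
\delta=\sup_{\pi,x}|\hat\mu_\pi(x)-\mu_\pi(x)|.
$$

**Assumption 3.1** (Estimation rates). *In each fold, $1/\hat\pi_0$ is bounded by a constant, $\eta=o_p(1)$, $\eta\delta_2=o_p(n^{-1/2})$, and $\delta=o_p(n^{-1/4})$.*

**Assumption 3.2** (Quantile regularity).

*(i) There are $c\in(0,1]$ and $L<\infty$ such that every $F_\pi$ is $L$-Lipschitz on $[\beta_\pi-c,\beta_\pi+c]$.*

*(ii) For every $t>0$, we have $\sup_\pi F_\pi(\beta_\pi-t)<\alpha$ and, if $\alpha<1$, also $\inf_\pi F_\pi(\beta_\pi+t)>\alpha$.*

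**Remark 3.3** (Relation to the source assumptions). These are Assumptions 3.2 and 3.3 of the source paper in the form that its proof needs. In this remark, "its" refers to that paper.

- Its Appendix F.1 bounds $1/\hat\pi_0$ by $1/\varepsilon$. Its Appendix F.3 uses the rates with a maximum over actions, which implies our uniform rates.
- It takes smoothness at the quantile to hold uniformly over $\Pi$, and defines $\bar F_\alpha=\sup_\pi F'_\pi(\beta_\pi)$. Its Appendices F.1 and F.3 use (i) with $L=\bar F_\alpha+1$. We do not need differentiability.
- Its quantile assumption is meant to exclude degeneracy, and its Appendix F.3 uses $\sup_\pi|\hat\beta_\pi-\beta_\pi|=o_p(n^{-1/4})$. Even $o_p(1)$ here forces (ii), as we show in Appendix D. A density bounded away from zero on the intervals in (i) is sufficient for (ii).

All the empirical processes we meet are of one type.

**Definition 3.4** (Threshold class). *Let $J$ be an interval. A family $\{f_{\pi,b}:\pi\in\Pi,\ b\in J\}$ is a threshold class with bound $B$ if:*

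1. *$|f_{\pi,b}|\le B$;*
2. *$f_{\pi,b}(z)=f_{\pi',b}(z)$ whenever $\pi(x)=\pi'(x)$;*
3. *each map $b\mapsto f_{\pi,b}(z)$ has total variation at most $B$.*

The indicators $\mathbb 1\{\mu_\pi\le b\}$ form such a class, with $J=\mathbb R$. So do $\psi_\pi$ and $\phi_{\pi,b}$, with $J=[-1,\bar y+1]$: as functions of $b$, they have bounded slope and at most one bounded jump. On the event $\delta\le1$ the same holds for $\hat\psi_\pi$ and $\hat\phi_{\pi,b}$, with a nonrandom bound independent of $n$.

**Lemma 3.5** (Maximal inequality). *Let $\mathcal F$ be a union of at most two nonrandom threshold classes with bound $B$. For $m$ independent observations, put $\mathbb G_m=\sqrt m(P_m-P)$. Then:*

*(a) $\mathcal F$ is totally bounded in $L_1(P)$.*

*(b) $\mathbb E\sup_{f\in\mathcal F}|\mathbb G_mf|\le CB(1+\kappa(\Pi))$ for an absolute constant $C$.*

*(c) There is a bounded nondecreasing function $\omega$, depending only on $B$ and $\Pi$, such that $\omega(0+)=0$ and, for all $\rho\ge0$,*

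$$
\mathbb E\sup\big\{|\mathbb G_m(f-g)|:f,g\in\mathcal F,\ P|f-g|\le\rho\big\}\le\omega(\rho+m^{-1/2}).
$$

Appendix C proves the lemma. We use it in Appendix B.1 to obtain the following expansion.

**Theorem 3.6** (Uniform linearity). *Under Assumptions 2.1, 3.1 and 3.2,*

$$
\sup_\pi|\hat{\mathcal Q}(\pi)-P_n\psi_\pi|+\sup_\pi|\hat{\mathcal V}_\alpha(\pi)-P_n\phi_\pi|=o_p(n^{-1/2}).
$$

## 4 CVaR Based Risk Sensitive Policy Learning

### 4.1 Weighted Policy Value

For $\lambda\in[0,1]$, define the value, its estimate, and the regret by

$$
\mathcal U=\lambda\mathcal Q+(1-\lambda)\mathcal V_\alpha,\qquad
\hat{\mathcal U}=\lambda\hat{\mathcal Q}+(1-\lambda)\hat{\mathcal V}_\alpha,\qquad
R_{\lambda,\alpha}(\pi)=\sup_\Pi\mathcal U-\mathcal U(\pi).
$$

The regret analysis of the source paper takes $\hat\pi\in\Pi$ to maximize $\hat{\mathcal U}$, and leaves open whether its alternating heuristic finds a maximizer. We require only

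$$
\hat{\mathcal U}(\hat\pi)\ge\sup_\Pi\hat{\mathcal U}-o_p(n^{-1/2}).\tag{1}
$$

### 4.2 Main Regret Analysis

**Theorem 4.1.** *Under Assumptions 2.1, 3.1 and 3.2, every learner satisfying (1) has*

$$
\sqrt n\,R_{\lambda,\alpha}(\hat\pi)\to0\quad\text{in probability}.\tag{2}
$$

*In particular, let $q=\sup_{\pi,\pi'}P(\psi_\pi-\psi_{\pi'})^2$ and $\Delta\in(0,1)$. There is an $N$ such that, for each $n\ge N$, with probability at least $1-\Delta$,*

$$
\begin{aligned}
R_{\lambda,\alpha}(\hat\pi)\le{}&\lambda\sqrt{\frac qn}\Big(54.4\sqrt2\,\kappa(\Pi)+435.2+\sqrt{2\log(1/\Delta)}\Big)\\
&+(1-\lambda)\frac{56\bar y}{\alpha\varepsilon\sqrt n}\Big((8+\alpha\varepsilon)\kappa(\Pi)+\frac{\bar F_\alpha}3+64+5\alpha\varepsilon+\sqrt{\log(1/\Delta)}\Big).
\end{aligned}\tag{3}
$$

*Here $\bar F_\alpha$ may be replaced by any nonnegative number.*

Inequality (3) is the conclusion of Theorem 4.3 of the source paper. The proof is in Appendix B.2. It splits $\Pi$ into finitely many cells on which the score varies little. The learner eventually avoids every cell whose regret is bounded away from zero. In any other cell, its regret is controlled by the oscillation of the empirical process over that cell alone.

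## References

C. Ai, Z. Wu, and Z. Zhang. Data-automated policy learning for nonlinear welfare. arXiv:2606.01659, 2026.

Anonymous. Sample complexity of CVaR based risk sensitive policy learning. Manuscript under double-blind review, n.d.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

J. Burgh and E. Melo. Risk-averse welfare maximization via marginal treatment effects. arXiv:2609.30617, 2026.

V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21(1):C1–C68, 2018.

R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1(3):290–330, 1967.

Y. Fan, Y. Qi, and G. Xu. Policy learning with $\alpha$-expected welfare. arXiv:2505.00256, 2025.

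S. Hanneke and M. Xu. Universal rates of ERM for agnostic learning. arXiv:2506.14110, 2025.

N. Kallus. Treatment effect risk: Bounds and inference. *Management Science*, 69(8):4579–4590, 2023.

A. Luedtke and A. Chambaz. Faster rates for policy learning. arXiv:1704.06431, 2017.

A. Luedtke and A. Chambaz. Performance guarantees for policy learning. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 56(3), 2020.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2:21–42, 2000.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

Z. Zhou, S. Athey, and S. Wager. Offline multi-action policy learning: Generalization and optimization. *Operations Research*, 71(1):148–183, 2023.

## A Notation

The operator $P$ integrates over a fresh observation, holding fitted quantities fixed. Suprema over $\pi$ range over $\Pi$, and, as in the source paper, all suprema are taken to be measurable. The letter $C$ denotes a constant that may change between occurrences and never depends on $n$ or $\pi$. In Appendix C it is absolute.

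## B Deferred Proofs of the Main Results

### B.1 Proof of Theorem 3.6

Fix a fold. Let $\tilde\beta_\pi$ be the empirical $\alpha$-quantile of the *true* $\mu_\pi(X)$ on the training sample. Dropping the subscript $\pi$, put

$$
S=\mathbb 1\{\mu\le\beta\},\qquad \tilde S=\mathbb 1\{\mu\le\tilde\beta\},\qquad \hat S=\mathbb 1\{\hat\mu\le\hat\beta\}.
$$

Expanding both sides verifies the identity

$$
\alpha(\hat\phi-\phi)=(\hat\beta-\beta)(\alpha-S)+(\hat S-S)(\psi-\hat\beta)+\hat S(\hat\psi-\psi).\tag{4}
$$

We first take $\alpha<1$.

**The quantiles.** Order statistics move by at most $\delta$ when every entry does, so $|\hat\beta-\tilde\beta|\le\delta$. Let $\gamma$ be the supremum, over $\pi$ and $b$, of the distance between $F_\pi(b)$ and its empirical version on the training sample. Lemma 3.5(b) gives $\gamma=O_p(n^{-1/2})$.

Fix $t>0$. By Assumption 3.2(ii), with probability tending to one, every empirical distribution function is below $\alpha$ at $\beta_\pi-t$ and above $\alpha$ at $\beta_\pi+t$. Hence

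$$
r:=\sup_\pi|\tilde\beta_\pi-\beta_\pi|=o_p(1).
$$

We work on the event $r+2\delta<c$. It depends only on the training sample and has probability tending to one. The definition of $\tilde\beta$ gives $F(\tilde\beta)\ge\alpha-\gamma$ and $F(\tilde\beta-)\le\alpha+\gamma$. Since $F$ is continuous at both $\beta$ and $\tilde\beta$,

$$
PS=\alpha,\qquad P|\tilde S-S|=|F(\tilde\beta)-\alpha|\le\gamma.\tag{5}
$$

**The three terms.** The first term of (4) has mean zero by (5), and its absolute value is at most $r+\delta$.

The second term has mean $P[(\hat S-S)(\mu-\hat\beta)]$. It vanishes outside the following two sets.

- On $\{\tilde S\ne S\}$, the value $\mu$ lies between $\beta$ and $\tilde\beta$, so $|\mu-\hat\beta|\le r+\delta$. This set has probability at most $\gamma$.
- On $\{\hat S\ne\tilde S\}$, we have $|\mu-\tilde\beta|\le2\delta$, so $|\mu-\hat\beta|\le3\delta$. This set has probability at most $4L\delta$.

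Thus the second term has $L_1(P)$ norm at most $C(\gamma+\delta)$, and its mean is at most $\gamma(r+\delta)+12L\delta^2$ in absolute value.

For the third term, write $e=\pi_0(\pi(X)\mid X)$, let $\hat e$ be its estimate, and put $I=\mathbb 1\{A=\pi(X)\}$. Then

$$
\hat\psi-\psi=(\hat\mu-\mu)\Big(1-\frac I{\hat e}\Big)+I(Y-\mu)\Big(\frac1{\hat e}-\frac1e\Big),
$$

whose conditional mean given $X$ is $(\hat\mu-\mu)(\hat e-e)/\hat e$. By Cauchy–Schwarz, both $\hat\psi-\psi$ and $\hat S(\hat\psi-\psi)$ have $L_1(P)$ norm at most $C(\delta+\eta)$ and mean at most $C\eta\delta_2$ in absolute value.

None of these bounds depends on $\pi$. Therefore, for both $f=\psi$ and $f=\phi$,

$$
\rho_n:=\sup_\pi P|\hat f_\pi-f_\pi|=o_p(1),\qquad \sup_\pi|P(\hat f_\pi-f_\pi)|=o_p(n^{-1/2}).\tag{6}
$$

**The held-out fold.** Condition on the training sample. The functions $\hat f_\pi$ and $f_\pi$ now belong to two fixed threshold classes, and the $m=n/K$ observations in the fold are independent draws from $P$. Lemma 3.5(c) bounds the conditional mean of $\sup_\pi|\mathbb G_m(\hat f_\pi-f_\pi)|$ by $\omega(\rho_n+m^{-1/2})=o_p(1)$. The conditional Markov inequality and (6) give

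$$
\sup_\pi|P_m(\hat f_\pi-f_\pi)|=o_p(n^{-1/2}).
$$

Averaging over the folds proves the theorem for $\alpha<1$.

If $\alpha=1$, then $S=1$ almost surely and $F=1$ on $[\beta,\infty)$. The first term of (4) vanishes, and the same proof applies with $r=\sup_\pi\max(\beta_\pi-\tilde\beta_\pi,0)$. ∎

### B.2 Proof of Theorem 4.1

Put $h_\pi=\lambda\psi_\pi+(1-\lambda)\phi_\pi$. These functions lie in the threshold class $\{\lambda\psi_\pi+(1-\lambda)\phi_{\pi,b}\}$, and $Ph_\pi=\mathcal U(\pi)$. By Theorem 3.6 and (1), there is a single $\zeta_n=o_p(1)$ such that

$$
\sqrt n\big(\mathcal U(\pi)-\mathcal U(\hat\pi)\big)\le\mathbb G_n(h_{\hat\pi}-h_\pi)+\zeta_n\qquad\text{for all }\pi\in\Pi.\tag{7}
$$

Taking the supremum over $\pi$ and applying Lemma 3.5(b) gives $R_{\lambda,\alpha}(\hat\pi)=O_p(n^{-1/2})$.

Fix $\rho>0$. By Lemma 3.5(a), we can partition $\Pi$ into finitely many nonrandom cells, within each of which $P|h_\pi-h_{\pi'}|\le\rho$. Call a cell *good* if the infimum of the regret over it is zero. There are finitely many other cells, so the regret is bounded away from zero on their union. Hence $\hat\pi$ lies in a good cell with probability tending to one.

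On that event, take the supremum in (7) over the cell of $\hat\pi$ only. The left side still becomes $\sqrt n\,R_{\lambda,\alpha}(\hat\pi)$, so

$$
\sqrt n\,R_{\lambda,\alpha}(\hat\pi)\le\sup_{P|h_\pi-h_{\pi'}|\le\rho}|\mathbb G_n(h_\pi-h_{\pi'})|+\zeta_n.
$$

By Lemma 3.5(c) and Markov's inequality, for every $s>0$,

$$
\limsup_n\mathbb P\big(\sqrt n\,R_{\lambda,\alpha}(\hat\pi)>2s\big)\le\omega(2\rho)/s.
$$

Letting $\rho\downarrow0$ proves (2).

The right side of (3) is $D/\sqrt n$, where $D\ge0$ does not depend on $n$. If $D>0$, then (2) makes the probability that (3) fails tend to zero. If $D=0$, then either $\bar y=0$, or $\lambda=1$ and $q=0$. In both cases all policies have the same value, so the regret is zero. ∎

## C Proof of the Technical Lemma

Let $\xi_1,\dots,\xi_m$ be independent uniform signs, independent of the data. We use two textbook facts.

- *Symmetrization* (van der Vaart & Wellner, 1996, Lemma 2.3.1). For a bounded class $\mathcal D$,
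$$\mathbb E\sup_{d\in\mathcal D}|\mathbb G_md|\le2\,\mathbb E\sup_{d\in\mathcal D}\Big|m^{-1/2}\sum_i\xi_id(Z_i)\Big|.$$
- *Finite maxima* (Boucheron et al., 2013, Section 2.5). For $v_1,\dots,v_k\in\mathbb R^m$,
$$\mathbb E\max_j|\langle\xi,v_j\rangle|\le\sqrt{2\log(2k)}\,\max_j\|v_j\|_2.$$

*Proof of Lemma 3.5.* Rescale so that $B=1/2$.

**Covering.** Fix an empirical measure $\nu$, one threshold class, and $t\in(0,1]$. Replacing $\pi$ by its nearest point in a Hamming $t$-net moves $f_{\pi,b}$ by at most $t$ in $L_1(\nu)$. For a net point $\pi$, let $v(b)$ be the $\nu$-average of the variation of $f_{\pi,\cdot}(z)$ over $J\cap(-\infty,b]$. Then

$$
0\le v\le\tfrac12,\qquad \nu|f_{\pi,b}-f_{\pi,b'}|\le|v(b)-v(b')|.
$$

Grouping by the net point and by $\lfloor v(b)/t\rfloor$ splits the class into at most $2N_H(t)/t$ cells of diameter at most $3t$.

Now take $t=u^2/9$ with $u\in(0,1]$, and consider pairs of cells. Each of the three classes

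$$
\mathcal F,\qquad\{f-g:f,g\in\mathcal F\},\qquad\{|f-g|:f,g\in\mathcal F\}\tag{8}
$$

splits into at most $\mathcal N(u)=\big(36u^{-2}N_H(u^2/9)\big)^2$ cells of $L_1(\nu)$ diameter at most $u^2$.

By the law of large numbers, finitely many functions that are pairwise more than $u^2$ apart in $L_1(P)$ remain so for some empirical measure. Such a subset of $\mathcal F$ therefore has at most $\mathcal N(u)$ elements, which proves (a).

**Chaining.** Define

$$
H(s)=\int_0^{\min(\sqrt s,1)}\sqrt{\log\mathcal N(u)}\,du.
$$

This function is concave and nondecreasing, with $H\le C(1+\kappa(\Pi))$ and $H(0+)=0$.

Let $\mathcal D$ be a subset of a class in (8). Condition on the sample, and put $\sigma=\sup_{\mathcal D}P_m|d|\le1$ and $u_j=2^{-j}\sqrt\sigma$. The case $\sigma=0$ is trivial. Otherwise, for $d\in\mathcal D$, let $d_0=0$, and for $j\ge1$ let $d_j$ be a fixed representative of the cell of $d$ at scale $u_j$.

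Then $P_m|d-d_j|\le u_j^2$, so $d=\sum_{j\ge1}(d_j-d_{j-1})$ on the sample. The $j$th increment ranges over at most $\mathcal N(u_j)^2$ functions and satisfies $P_m(d_j-d_{j-1})^2\le10u_j^2$. The bound on finite maxima gives

$$
\mathbb E_\xi\sup_{\mathcal D}\Big|m^{-1/2}\sum_i\xi_id(Z_i)\Big|\le C\sum_{j\ge1}u_j\sqrt{\log\mathcal N(u_j)}\le CH(\sigma).
$$

By symmetrization and Jensen's inequality,

$$
\mathbb E\sup_{\mathcal D}|\mathbb G_md|\le CH\Big(\mathbb E\sup_{\mathcal D}P_m|d|\Big).\tag{9}
$$

Taking $\mathcal D=\mathcal F$ proves (b).

For (c), take $\mathcal D=\{f-g:P|f-g|\le\rho\}$. Applying (9) to the third class in (8) shows that

$$
\mathbb E\sup_{\mathcal D}P_m|d|\le\rho+C(1+\kappa(\Pi))m^{-1/2}.
$$

Inserting this into (9) proves (c), with $\omega(s)=CH\big(C(1+\kappa(\Pi))s\big)$. ∎

## D The Role of the Quantile Condition

This appendix supports Remark 3.3 and is not used in the proof of Theorem 4.1. We keep the notation of Appendix B.1.

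**The original proof needs Assumption 3.2(ii).** Suppose that $\alpha<1$, that (i) holds, and that (ii) fails at some $t$. Along a sequence of policies, either $F_\pi(\beta_\pi+t)$ or $F_\pi(\beta_\pi-t)$ tends to $\alpha$. For a training sample of size $m$,

$$
\begin{aligned}
\mathbb P(\tilde\beta_\pi>\beta_\pi+t)&=\mathbb P\big(\mathrm{Bin}(m,F_\pi(\beta_\pi+t))<\alpha m\big),\\
\mathbb P(\tilde\beta_\pi\le\beta_\pi-t)&=\mathbb P\big(\mathrm{Bin}(m,F_\pi(\beta_\pi-t))\ge\alpha m\big).
\end{aligned}
$$

Pass to the limit along the sequence, and then let $m\to\infty$. One of these probabilities tends to $1/2$. If instead $\alpha=1$, the second tends to $1$. Since $|\hat\beta_\pi-\tilde\beta_\pi|\le\delta=o_p(1)$, the estimated quantiles are not uniformly consistent in either case.

**Without it, the bound (3) can fail.** Take $\alpha=1/2$, $\lambda=0$, $K=2$, and $X$ uniform on $[0,1]$. There are two actions, with $\hat\pi_0=\pi_0=1/2$ and noiseless rewards

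$$
\mu_1(x)=\begin{cases}1-\sqrt x,&x\le1/2,\\2,&x>1/2,\end{cases}\qquad\mu_2(x)=0.
$$

Let $\hat\mu_a=\mu_a+n^{-3/10}$, so that Assumption 3.1 holds with $\delta=n^{-3/10}$.

The policy $\pi^t$ chooses action 2 exactly when $x>1-t$. Let $\Pi$ consist of $\pi^0$ and the policies $\pi^{t_j}$, where $t_j=2^{-2^j}$ for $j\ge2$. These policies are nested, so $N_H(u)\le1+1/u$ and $\kappa(\Pi)<\infty$. Direct calculation gives

$$
F_{\pi^t}(b)=t+\tfrac12-\max(1-b,0)^2\quad\text{for }\tfrac12\le b<2,\qquad \beta_{\pi^t}=1-\sqrt t\in[\tfrac34,1].
$$

All policies thus share one Lipschitz density on a neighborhood of their quantiles. The printed assumptions of the source paper hold, even uniformly. Moreover,

$$
R_{0,1/2}(\pi^t)=2\int_0^t(1-\sqrt x)\,dx\in[t,2t],
$$

and the optimal value is $V^*=2\mathcal Q(\pi^0)-2$.

Take $n=t_j^{-3}$ and let $j\to\infty$, so that $t_j=n^{-1/3}$ and $t_{j+1}=n^{-2/3}$. By Lemma 3.5(b), each fold's estimate equals $P\hat\phi_\pi+O_p(n^{-1/2})$, uniformly in $\pi$.

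By the central limit theorem, with probability tending to $1/4$, both folds have fewer than half of their points in $[0,1/2]\cup(1-t_{j+1},1]$. On this event, every policy with $t\le t_{j+1}$ has $\hat\beta=2+\delta$ and $\hat S\equiv1$ in both folds. Hence

$$
P\hat\phi_{\pi^t}=2\mathcal Q(\pi^t)-2-\delta\le V^*-n^{-3/10}.
$$

For $t=t_j$, we have $F(1)=1/2+n^{-1/3}$ and $F(1/2)\le5/16$. So with probability tending to one, $\tilde\beta\in[1/2,1]$ and (5) holds. Also $\hat S=\tilde S$, and the first and third terms of (4) have mean zero. Therefore

$$
P\hat\phi_{\pi^{t_j}}\ge V^*-2n^{-1/3}-O_p(n^{-1/2}).
$$

Since $n^{-1/3}=o(n^{-3/10})$, with probability at least $1/4-o(1)$ every empirical maximizer has $t\ge t_j$. Its regret is then at least $n^{-1/3}$, which contradicts (3) for every $\Delta<1/4$.

## E Further Discussion and Conclusions

Like the theorem it reproves, Theorem 4.1 concerns a fixed environment and gives no value for $N$. Our $N$ depends on $\Delta$, the problem parameters, the nuisance learners, the policy class and the environment, including the regret gaps between cells. Conclusion (2) is therefore not a minimax improvement.

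The usual dependence on complexity is visible before the partition is introduced. By (7), $\sqrt n\,R_{\lambda,\alpha}(\hat\pi)\le2\sup_\pi|\mathbb G_nh_\pi|+o_p(1)$. Applying Lemma 3.5(b) with $J=[0,\bar y]$ bounds the mean of this supremum by

$$
C\,\frac{\bar y}{\varepsilon}\Big(\lambda+\frac{1-\lambda}{\alpha}\Big)\big(1+\kappa(\Pi)\big)
$$

for every $n$, with $C$ absolute. The partition shows that, in any fixed environment, the regret is asymptotically negligible relative to this bound.
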